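\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\mathbf{a}}\newcommand{\bv}{\mathbf{b}}\newcommand{\cv}{\mathbf{c}}
\newcommand{\ev}{\mathbf{e}}\newcommand{\hv}{\mathbf{h}}\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\wv}{\mathbf{w}}\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}\newcommand{\zv}{\mathbf{z}}
\newcommand{\Tc}{\mathcal{T}}\newcommand{\Xc}{\mathcal{X}}\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Recovery from a Majority of Outliers in the ReLU Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

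\begin{document}
\maketitle

\begin{abstract}
A single-layer ReLU-network encodes a latent vector $\cv\in\R^k$ as $\relu(A\cv+\bv)\in\R^d$, where $\bv$ is a random bias. The rectifier is usually viewed as an obstacle to recovering $\cv$ from a corrupted output. We ask whether it can help, and show that the network corrects far more outliers than the linear code inside it. The outliers may depend arbitrarily on $A$ and $\cv$, but not on the bias, which the decoder knows. Without the rectifier, recovery is then impossible once half of the coordinates are corrupted. With it, $O(k\log(d/k)+\sqrt{d\log d})$ clean coordinates suffice for exact recovery, for \emph{every} $A$ with rows in general position, provided the firing probabilities of the neurons are bounded away from $0$ and $1$. For almost every $A$ the requirement drops to $O(k+\sqrt{d\log d})$, and at failure probability $1/d$ no matrix does better.

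We also give two polynomial-time decoders. The first is a linear program that needs $O(\sqrt{kd\log d}+k^2\log d)$ clean coordinates, again for every $A$ in general position. The second is for Gaussian $A$. It tolerates any fixed fraction of outliers below one together with dense noise of magnitude $\delta$, and has $\ell_2$ error $O(\delta\sqrt{(k+\log d)/d})$.
\end{abstract}

\section{Introduction}

The rectified linear unit is the map $\relu(x)=\max(0,x)$, which acts on vectors one coordinate at a time. A weight matrix $A\in\R^{d\times k}$ and a bias $\bv\in\R^d$ define a single-layer generative model whose signals are the vectors $\relu(A\cv+\bv)$, $\cv\in\R^k$. Motivated by associative memories, Mazumdar and Rawat \cite{MR18} study this model with a random i.i.d.\ bias. Their recovery problem is to find $\cv$, given the parameters of the model and
\begin{equation}\label{eq:model}
\vv=\relu(A\cv+\bv)+\ev+\wv .
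\end{equation}
Here $\ev$ has at most $s$ nonzero entries (the outliers), and $\|\wv\|_\infty\le\delta$. For Gaussian $A$, and outliers chosen without knowledge of $A$ and $\cv$, they show that a LASSO estimates a fixed multiple of $\cv$ within $O(\sqrt{(k+s)\log d/d})$. Following \cite{PV16}, they treat $\vv$ as a linear measurement and the effect of the rectifier as additional noise.

In that analysis the random weights do the work, and the bias and the rectifier only cause a loss. In the learning problem of the same paper the roles are reversed: the weights are arbitrary, and the bias is the only source of randomness. Bringing the second point of view to the recovery problem leads to two questions.
\begin{enumerate}
\item \textbf{The power of the rectifier:} Can a ReLU-network with a random bias correct more outliers than the linear code $\cv\mapsto A\cv$ inside it? If so, how few clean coordinates does it need?
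\item \textbf{Efficient recovery:} Can this be done in polynomial time, even for worst-case weights?
\end{enumerate}
We let $\ev$ and $\wv$ depend on $A$ and $\cv$ in any way, and require only that they are chosen without seeing $\bv$. Unlike the LASSO of \cite{MR18}, our decoders use $\bv$. If the rectifier is removed from \eqref{eq:model}, the bias is just a known shift and is of no use. No decoder can then correct $\lceil d/2\rceil$ outliers.

Error correction with real linear codes goes back at least to \cite{CT05}. For Gaussian $A$, the $\ell_1$ decoder of that paper breaks down at a fraction of about $0.239$ of worst-case errors \cite{DMT07}. A majority of outliers can be tolerated if they are independent of a random matrix $A$, or have symmetric signs \cite{SBRJ19,GL20,dNS21}. The work closest to ours in this direction is \cite{DKPT23}, which treats monotone activations, including the ReLU, and a general bounded distribution of rows. It requires the errors to be independent of the rows, and it returns an approximate solution, or a list when the instance is not identifiable. When the corrupted values may depend on the rows, the results we know of either need a majority of clean coordinates \cite{DPT21,DGKPX26} or return a list \cite{KKK19,RY20}. The closest of these is \cite{DPT21}. It obtains exact linear and ReLU regression for general distributions of rows from $\tilde O(k^3)$ samples, when the corrupted positions form a random minority.

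It is known in coding theory that a short secret shared with the decoder can turn list decoding into unique decoding \cite{Gur03,Lan04}. There the code is designed for this purpose. Here the weights are given, and need not form a good list-decodable code. In statistical terms, we use the bias as an instrument: the residual of the true latent vector is independent of $\bv$. Estimation from such independence restrictions is classical \cite{Man83,CH05}. The rectifier is what makes the residual of a \emph{wrong} latent vector depend on $\bv$.\\

\noindent\textbf{Main result for exact recovery.} Let $\wv=0$, let $g$ be the number of clean coordinates, and suppose that each neuron fires with probability bounded away from $0$ and $1$. For every $A$ in which any $k$ rows are linearly independent, $\cv$ can be recovered exactly with probability $1-1/d$ as soon as
\[
g\gtrsim k\log(6d/k)+\sqrt{d\log d}.
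\]
For almost every $A$, in particular for Gaussian $A$, the first term can be replaced by $k$ (Theorem~\ref{thm:exact}). Conversely, every $A$ requires $g\gtrsim k+\sqrt{d\log d}$ (Theorem~\ref{thm:lower}).

For comparison, the Johnson bound needs agreement $\sqrt{kd}$ to guarantee even a short list for a general linear code of this kind. We get below it because a random set of neurons is silent, and a silent neuron displays its error. A plausible candidate $\cv+\hv$ must therefore do more than agree with many observations. The shift $\hv$ must be an approximate symmetry of the whole error pattern, and we show that there are only $O(d/g)$ such symmetries.\\

\noindent\textbf{Main results for efficient recovery.} For every $A$ as above, one linear program recovers $\cv$ when $g\gtrsim\sqrt{kd\log d}+k^2\log d$ (Theorem~\ref{thm:lp}). It is a weighted $\ell_1$ decoder with a linear correction computed from the silent neurons. For Gaussian $A$, a simple iteration tolerates any fixed fraction of outliers below one, with $d=O(k)$ neurons (Theorem~\ref{thm:noise}). It estimates $\cv$ itself within $O(\delta\sqrt{(k+\log d)/d})$, so the term $\sqrt{s\log d/d}$ of \cite{MR18} disappears. We do not know whether the optimal order $k+\sqrt{d\log d}$ can be reached in polynomial time.\\

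\noindent\textbf{Organization.} Section~\ref{sec:tools} collects notation and tools, and states the model. Section~\ref{sec:exact} determines how many clean coordinates exact recovery needs. Sections~\ref{sec:lp} and~\ref{sec:noise} analyze the two efficient decoders. The lemmas are proved in the appendices.

\section{Notations and Technical Tools}\label{sec:tools}

\subsection{Notation}
We write $[d]=\{1,\dots,d\}$ and assume $d>k\ge1$. The rows of $A$ are $\av_1,\dots,\av_d\in\R^k$. We call $A$ \emph{MDS} if any $k$ of them are linearly independent. In that case $A\hv$ has fewer than $k$ zero entries for every $\hv\ne0$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\succeq$ is the semidefinite order, and $\sign(0)=0$. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant.

\subsection{Techniques to obtain uniform bounds}
We use two standard facts. The first is the bound on the number of faces of a hyperplane arrangement: for every $A\in\R^{d\times k}$ and $\yv\in\R^d$,
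\begin{equation}\label{eq:faces}
\big|\{\sign(A\xv-\yv):\xv\in\R^k\}\big|\le\sum_{j=0}^k2^j\binom dj\le(6d/k)^k .
\end{equation}
The second is the Vapnik--Chervonenkis (VC) inequality with weights. As in the unweighted case, it is obtained from symmetrization, Dudley's bound for VC classes and the bounded differences inequality (see \cite[Section~8.3]{Ver18}).

\begin{proposition}[\textbf{VC inequality}]\label{prop:vc}
Let $X_1,\dots,X_d$ be independent, let $\mathcal S$ be a class of sets of VC dimension at most $D\ge1$, and let $f_i$ be functions with $|f_i|\le y_i$. With probability at least $1-\exp(-t)$,
\[
\sup_{S\in\mathcal S}\Big|\sum_{i=1}^d\big(f_i(X_i)\one\{X_i\in S\}-\E[f_i(X_i)\one\{X_i\in S\}]\big)\Big|\le C\|\yv\|\sqrt{D+t}.
\]
\end{proposition}

\subsection{System Model}\label{sec:model}

\noindent\textbf{Model for recovery.} The observation is \eqref{eq:model}. The coordinates of $\bv$ are independent copies of a random variable $B$ with a continuous distribution function $F$. The tuple $(A,\cv,\ev,\wv)$ is arbitrary, and is fixed before $\bv$ is drawn. The decoder is given $A,\bv,\vv,F$ and the numerical parameters in each theorem. We write
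\[
G=\{i:e_i=0\},\qquad g=|G|,
\]
and call the neurons in $G$ \emph{clean}. The decoder does not know $G$.

Put $\phi=2F-1$ and $V=F(1-F)$. Since $F(B)$ is uniform on $[0,1]$, we have $\E\phi(B)=0$ and $\E[\phi(B)\one\{B>\beta\}]=V(\beta)$. Integrating, every bounded nondecreasing function $\chi$ satisfies
\begin{equation}\label{eq:cov}
\E[\phi(B)\chi(B)]=\int V(\beta)\,d\chi(\beta)\ \ge 0 .
\end{equation}

\noindent\textbf{Responsive neurons.} Neuron $i$ \emph{fires} if $\ip{\av_i}{\cv}+b_i>0$, and is \emph{silent} otherwise. For $0<\rho\le1/2$, it is \emph{$\rho$-responsive} if its firing probability $1-F(-\ip{\av_i}{\cv})$ lies in $[\rho,1-\rho]$. For example, suppose the entries of $A\cv$ are bounded, as in the learning model of \cite{MR18}, and the bias is standard Gaussian. Then all neurons are $\rho$-responsive for a constant $\rho$.

The decoder can form the disjoint sets
\[
\Tc_0=\{i:F(b_i)<\rho\},\qquad \Tc_1=\{i:F(b_i)>1-\rho\}.
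\]
An index falls in each of them with probability $\rho$, independently of the other indices. If all neurons are $\rho$-responsive and $\wv=0$, then
\begin{equation}\label{eq:groups}
v_i=e_i\quad(i\in\Tc_0),\qquad\qquad v_i-b_i=\ip{\av_i}{\cv}+e_i\quad(i\in\Tc_1).
\end{equation}

\begin{lemma}\label{lem:sample}
Let $\Fc$ be a fixed family of subsets of $[d]$ and let $t>0$. With probability at least $1-6|\Fc|\exp(-t/3)$, for every $S\in\Fc$, any two of the three numbers
\[
|S\cap\Tc_0|+t,\qquad |S\cap\Tc_1|+t,\qquad \rho|S|+t
\]
are within a factor $2$ of each other.
\end{lemma}

\section{Exact recovery in a single-layer $\relu$-network}\label{sec:exact}

In this section and the next, $\wv=0$. We first check that each ingredient of the model is needed.\\

\noindent\textbf{Linear and rectified measurements: Main differences.} Fix $\cv\ne\cv'$ and write $A\cv'-A\cv=\ev-\ev'$, where $\ev$ and $\ev'$ are supported on complementary halves of $[d]$. Then $A\cv+\bv+\ev=A\cv'+\bv+\ev'$ for every $\bv$. So without the rectifier, $\lceil d/2\rceil$ outliers cannot be corrected. The same splitting applies to $\relu(A\cv'+\bv)-\relu(A\cv+\bv)$, but carrying it out now requires knowledge of $\bv$.

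The decoder must also use the bias. Let $\ev=\relu(A\cv'+\bv')$, where $\bv'$ is an independent copy of $\bv$. Then the law of $\vv$ is unchanged when $\cv$ and $\cv'$ are exchanged. For a symmetric bias and small signals, this error vector leaves about half of the neurons clean.

\subsection{Decoding from a short list}

\begin{theorem}\label{thm:exact}
In each of the following cases there is a decoder that outputs $\cv$ with probability at least $1-1/d$.
\begin{itemize}
\item[(a)] $A$ is MDS, all neurons are $\rho$-responsive, and $\rho g\ge C\big(k\log(6d/k)+\sqrt{d\log d}\big)$.
\item[(b)] $A$ lies outside a fixed Lebesgue null set, and at least $g'$ clean neurons are $\rho$-responsive, where $\rho g'\ge C\big(k+\sqrt{d\log d}\big)$.
\end{itemize}
\end{theorem}

Both decoders build a list $\Xc$ of candidates and then select one. For $\xv,\xv'\in\R^k$, put $\eta_i=\ip{\av_i}{\xv-\xv'}$ and
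\begin{equation}\label{eq:T}
T(\xv,\xv')=-\sum_{i=1}^d\phi(b_i)\sign(\eta_i)\,\one\big\{v_i-\relu(\ip{\av_i}{\xv}+b_i)+\relu(\eta_i)>0\big\}.
\end{equation}
This statistic measures a correlation between the bias and the residual of $\xv$. The output is
\begin{equation}\label{eq:select}
\hat\cv\in\arg\min_{\xv\in\Xc}\ \max_{\xv'\in\Xc}\ T(\xv,\xv'),
\end{equation}
and the decoder declares failure if $\Xc$ is empty or infinite. Pairwise comparison of candidates through their residuals also appears in \cite{DKPT23}.

The analysis rests on two lemmas. The first shows that \eqref{eq:select} succeeds on a short list, and the second bounds the length of the list.

\begin{lemma}\label{lem:select}
Let $A$ be MDS, and suppose that at least $g'\ge2k$ clean neurons are $\rho$-responsive. Let $\Xc^*$ be a set of at most $d$ vectors that does not depend on $\bv$. With probability at least $1-2d\exp(-(\rho g')^2/(128d))$, the rule \eqref{eq:select} returns $\cv$ for every list with $\cv\in\Xc\subseteq\Xc^*$.
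\end{lemma}

\begin{lemma}\label{lem:periods}
Let $A$ be MDS and let $m>k$. Suppose that $H\subseteq\R^k$ is such that $A(\hv-\hv')$ agrees with $\ev$ in at least $m$ coordinates for all $\hv,\hv'\in H$. Then $|H|\le d/(m-k)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
In case (a) put $g'=g$. For large $C$, the failure probability in Lemma~\ref{lem:select} is at most $1/(2d)$. It remains to construct a list $\Xc$, and a deterministic set $\Xc^*$ of size at most $d$, such that $\cv\in\Xc\subseteq\Xc^*$ with probability at least $1-1/(2d)$.\\

\noindent\textbf{The list in case (a).} Let $t=3\log\big(12d\,(6d/k)^k\big)$. For large $C$ we have $t\le\rho g/128$ and $k\le g/256$. The decoder knows the two functions
\[
N_0(\uv)=t+|\{i\in\Tc_0:v_i=\ip{\av_i}{\uv}\}|,\qquad
N_1(\uv)=t+|\{i\in\Tc_1:v_i-b_i=\ip{\av_i}{\uv}\}|.
\]
It lists the translations that roughly carry one to the other:
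\[
\Xc=\big\{\xv\in\R^k:\ \tfrac12N_0(\uv)\le N_1(\xv+\uv)\le2N_0(\uv)\ \text{ for all }\uv\in\R^k\big\}.
\]
For the analysis, let $S(\uv)=\{i:e_i=\ip{\av_i}{\uv}\}$ and $N(\uv)=t+\rho|S(\uv)|$. These do not depend on $\bv$. By \eqref{eq:groups},
\[
N_0(\uv)=t+|S(\uv)\cap\Tc_0|,\qquad N_1(\cv+\uv)=t+|S(\uv)\cap\Tc_1|.
\]
By \eqref{eq:faces} there are at most $(6d/k)^k$ distinct sets $S(\uv)$. So Lemma~\ref{lem:sample} shows that, with probability at least $1-1/(2d)$, the numbers $N_0(\uv)$, $N_1(\cv+\uv)$ and $N(\uv)$ are within a factor $2$ of each other for all $\uv$. On this event $\cv\in\Xc$.

Now let $\cv+\hv\in\Xc$. On the same event, consecutive members of the sequence
\[
N(\uv+\hv),\quad N_1(\cv+\hv+\uv),\quad N_0(\uv),\quad N(\uv)
\]
are within a factor $2$. Hence $\hv$ belongs to the deterministic set
\[
H=\big\{\hv:\ \tfrac18N(\uv)\le N(\uv+\hv)\le8N(\uv)\ \text{ for all }\uv\big\}.
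\]
For $\hv,\hv'\in H$ we have
\[
N(\hv-\hv')\ge N(\hv)/8\ge N(0)/64\ge\rho g/64 .
\]
Since $t\le\rho g/128$, it follows that $|S(\hv-\hv')|\ge g/128$. Lemma~\ref{lem:periods} gives $|H|\le256d/g\le d$, and we take $\Xc^*=\cv+H$.\\

\noindent\textbf{The list in case (b).} Let $\Xc$ consist of all $\xv$ for which $A\xv$ agrees with $\vv-\bv$ in at least $k+1$ coordinates. Define $\Xc^*$ in the same way with $A\cv+\ev$ in place of $\vv-\bv$. Outside a null set, $A$ is MDS and $|\Xc^*|\le d$ for all $\cv$ and $\ev$. This follows from a theorem of Brakensiek, Gopi and Makam, stated in Appendix~\ref{app:list}.

We have $v_i-b_i=\ip{\av_i}{\cv}+e_i$ if neuron $i$ fires, and $v_i-b_i=e_i-b_i$ if it is silent. For each set $I$ of $k+1$ indices, fix a relation $\sum_{i\in I}\mu_i\av_i=0$ in which, by the MDS property, all $\mu_i\ne0$. Agreement of some $A\xv$ with $\vv-\bv$ on $I$ forces $\sum_{i\in I}\mu_i(v_i-b_i)=0$. If $I_0$ is the silent part of $I$, this says that $\sum_{i\in I_0}\mu_ib_i$ equals a constant determined by $I$ and $I_0$. For each of the finitely many pairs $(I,I_0)$ with $I_0\ne\emptyset$, that event has probability zero. So almost surely all agreements of a listed vector occur at firing neurons, and $\Xc\subseteq\Xc^*$.

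Finally, $\cv\in\Xc$ whenever at least $k+1$ clean neurons fire. By the Chernoff bound, this fails with probability at most $\exp(-\rho g'/8)\le1/(2d)$.
\end{proof}

\subsection{A matching lower bound}

The next theorem shows that the term $\sqrt{d\log d}$ is necessary, even for $k=1$. Its proof hides a small shift of $\cv$ under lattice-valued errors. Such errors are also used in \cite{DGKLP25}, for a computational lower bound.

\begin{theorem}\label{thm:lower}
Fix any $A\in\R^{d\times k}$, any continuous $F$, any nonempty open set $U\subseteq\R^k$ and any decoder. Let $P(g)$ be the supremum of $\pr(\hat\cv\ne\cv)$ over $\cv\in U$ and over vectors $\ev$ with at least $g$ zero entries. Then $P(k-1)\ge1/5$, and for $1\le g<d/2$,
\[
P(g)\ge\frac15\Big(1-\frac{4g^2}{d^2}\Big)^d-\exp(-g/4).
\]
\end{theorem}

At $g=\lfloor\frac13\sqrt{d\log d}\rfloor$ the right side is $d^{-4/9+o(1)}$, which exceeds $1/d$ for large $d$. If $\rho<F(0)<1-\rho$, we may take for $U$ a small ball around $0$ on which all neurons are $\rho$-responsive. Thus, for fixed $\rho$, Theorem~\ref{thm:exact}(b) is optimal up to a constant. Theorem~\ref{thm:exact}(a) is optimal up to a constant for every MDS matrix when $k\le\sqrt{d/\log d}$, and up to the factor $\log(6d/k)$ in general.

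\begin{proof}
Fix $\cv_0\in U$. Choose $\hv\ne0$ orthogonal to $\av_1,\dots,\av_{k-1}$, and put $\cv_1=\cv_0+\hv$. Since $F$ is continuous, we can take $\hv$ so short that $\cv_1\in U$ and, with probability at least $4/5$, the same neurons fire under $\cv_0$ and $\cv_1$.

Given $q\in(0,1)$, let $\theta=(1-q)/(1+q)$. Let $\zeta_1,\dots,\zeta_d$ be independent integers with $\pr(\zeta_i=j)=q\theta^{|j|}$. Set $e_i=\zeta_i\ip{\av_i}{\hv}$ and $\cv=\cv_J$, where $J$ is an independent uniform bit.

Condition on a value of $\bv$ for which the two firing sets coincide. Then $\vv$ is a fixed function of the integers $\zeta_i+J\one\{i\text{ fires}\}$. The Hellinger affinity of $\zeta_i$ and $\zeta_i+1$ is
\[
\sum_{j\in\mathbb Z}q\,\theta^{(|j|+|j-1|)/2}=\frac{2\sqrt\theta}{1+\theta}=\sqrt{1-q^2}.
\]
Affinity is multiplicative over independent coordinates. By Le Cam's inequality, the average error of any test between two laws is at least a quarter of their squared affinity. So the decoder errs with probability at least $\frac15(1-q^2)^d$, on average over $(\cv,\ev)$.

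The vector $\ev$ always has at least $k-1$ zeros, and letting $q\to0$ gives the first claim. For the second, take $q=2g/d$. By the Chernoff bound, $\ev$ has fewer than $g$ zeros with probability at most $\exp(-g/4)$.
\end{proof}

\section{Efficient recovery in a single-layer $\relu$-network}\label{sec:lp}

The decoders above are not efficient. By \eqref{eq:groups}, the neurons in $\Tc_1$ give corrupted linear measurements, so it is natural to apply $\ell_1$ decoding to them. This fails because the outliers pull the solution in the direction $\sum_{i\in\Tc_1}\sign(e_i)\av_i$. However, the corresponding sum over $\Tc_0$ has the same mean, and the decoder can compute it. We therefore solve
\begin{equation}\label{eq:lp}
\underset{\xv\in\R^k}{\text{minimize}}\quad
\mathcal L(\xv)=\sum_{i\in\Tc_1}\omega_i\,\big|v_i-b_i-\ip{\av_i}{\xv}\big|+\sum_{i\in\Tc_0}\omega_i\sign(v_i)\ip{\av_i}{\xv},
\end{equation}
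with weights $\omega_i>0$ chosen as follows.\\

\noindent\textbf{Choosing the weights.} For a positive definite matrix $Q$, put
\[
\omega_i=(\av_i^TQ\av_i)^{-1/2},\qquad \uv_i=\omega_i\av_i,\qquad \Sigma_S=\sum_{i\in S}\uv_i\uv_i^T\quad(S\subseteq[d]).
\]
Forster's transform \cite{For02,HM13} chooses $Q$ so that $\Sigma_{[d]}$ is proportional to $Q^{-1}$, and \cite{DPT21} combines it with $\ell_1$ regression. That choice is not enough here, since the clean rows are an adversarial minority and may be negligible in some direction. We use a signed variant, which gives the clean rows a share of the total in every direction.

Let $Z=\{i\in\Tc_0:v_i=0\}$. By \eqref{eq:groups}, $Z=G\cap\Tc_0$, so the decoder holds a random sample of the clean neurons. Put
\[
n=|Z|,\qquad \alpha=\frac n{4d},\qquad\lambda=\frac n{4k},
\]
and declare failure if $n<2k$. Starting from $Q=I$, test whether
\begin{equation}\label{eq:iso}
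\Sigma_Z-\frac\alpha2\,\Sigma_{[d]}-\frac\lambda2\,Q^{-1}\succeq0 .
\end{equation}
If not, find a vector $\zv$ on which this quadratic form is negative, scale it so that $\zv^TQ^{-1}\zv=1$, replace $Q$ by $Q+\zv\zv^T$, and repeat. The final $Q$ defines the weights in \eqref{eq:lp}.

\begin{theorem}\label{thm:lp}
Let $A$ be MDS, let all neurons be $\rho$-responsive, and suppose that
\[
\rho g\ge C\big(\sqrt{kd\log d}+k^2\log d\big).
\]
Then, with probability at least $1-1/d$, the vector $\cv$ is the unique solution of \eqref{eq:lp}. If the entries of $A$ are integers of absolute value at most $2^L$, the decoder uses $\mathrm{poly}(d,L)$ real arithmetic operations, including comparisons and square roots.
\end{theorem}

We need two lemmas. The first shows that the weights are found quickly. The second transfers \eqref{eq:iso} from $Z$ to the unknown set $G_1=G\cap\Tc_1$, although $Q$ was fitted to $Z$.

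\begin{lemma}\label{lem:forster}
Let $A$ be MDS and $n\ge2k$. Then \eqref{eq:iso} holds after at most $24k\log(1/\sigma)$ updates, where
\[
\sigma=\min_{|S|=k}\ \min_{\|\yv\|=1}\ \max_{i\in S}\ \frac{|\ip{\av_i}{\yv}|}{\|\av_i\|}>0 .
\]
\end{lemma}

\begin{lemma}\label{lem:transfer}
Let $t=3\log\big(18d\,(6d/k)^{4k}\big)$. On an event of probability at least $1-1/(3d)$ that depends only on $(b_i)_{i\in G}$, every positive definite $Q$ satisfies
\[
\Sigma_Z\preceq3\Sigma_{G_1}+3t\,Q^{-1}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
By the Chernoff bound, $n\ge\rho g/2$ with probability at least $1-1/(3d)$. Condition on values of $(b_i)_{i\in G}$ for which this and the conclusion of Lemma~\ref{lem:transfer} hold. This fixes $Z$, $G_1$ and $Q$. The biases of the corrupted neurons keep their original law.

Since $t=O(k\log d)$, for large $C$ we have $n\ge2k$ and $3t\le\lambda/4$. Combining \eqref{eq:iso} with Lemma~\ref{lem:transfer} gives
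\begin{equation}\label{eq:gamma}
\Gamma:=\Sigma_{G_1}\succeq\frac\alpha6\,\Sigma_{[d]}+\frac\lambda{12}\,Q^{-1}.
\end{equation}

\noindent\textbf{Lower bound on the growth of the objective.} Define
\[
\varepsilon_i=\one\{i\in\Tc_1\}-\one\{i\in\Tc_0\},\qquad \boldsymbol\xi=\sum_{i\notin G}\varepsilon_i\sign(e_i)\uv_i .
\]
By \eqref{eq:groups} and the inequality $|e_i-\eta|-|e_i|\ge-\sign(e_i)\eta$,
\[
\mathcal L(\cv+\hv)-\mathcal L(\cv)\ge\sum_{j\in G_1}|\ip{\uv_j}{\hv}|-\ip{\boldsymbol\xi}{\hv}.
\]
For $j\in G_1$ let $\tau_j=\uv_j^T\Gamma^{-1}\boldsymbol\xi$. Then $\boldsymbol\xi=\sum_{j\in G_1}\tau_j\uv_j$, and so
\begin{equation}\label{eq:growth}
\mathcal L(\cv+\hv)-\mathcal L(\cv)\ge\sum_{j\in G_1}(1-|\tau_j|)\,|\ip{\uv_j}{\hv}| .
\end{equation}

\noindent\textbf{Upper bound on the coefficients $\tau_j$.} The variables $\varepsilon_i$, $i\notin G$, are independent, centered and bounded by $1$. Each $\tau_j$ is a linear combination of them. By \eqref{eq:gamma}, the sum of the squared coefficients is at most
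\[
\uv_j^T\Gamma^{-1}\Sigma_{[d]}\Gamma^{-1}\uv_j\le\frac6\alpha\,\uv_j^T\Gamma^{-1}\uv_j\le\frac{72}{\alpha\lambda}\,\uv_j^TQ\uv_j=\frac{1152\,kd}{n^2}.
\]
Hoeffding's inequality and a union bound give, for large $C$,
\[
\pr\Big(\max_{j\in G_1}|\tau_j|\ge1\Big)\le2d\exp\Big(-\frac{n^2}{2304\,kd}\Big)\le\frac1{3d}.
\]

\noindent\textbf{Completing the proof.} By \eqref{eq:gamma}, the vectors $\uv_j$, $j\in G_1$, span $\R^k$. So when all $|\tau_j|<1$, the right side of \eqref{eq:growth} is positive for every $\hv\ne0$. The three failure probabilities add up to at most $1/d$.

For the running time, a nonsingular $k\times k$ integer submatrix of $A$ has determinant at least $1$ in absolute value and norm at most $k2^L$. Hence $\sigma\ge(k2^L)^{-k}$, and Lemma~\ref{lem:forster} gives polynomially many updates. Each can be carried out by symmetric Gaussian elimination. Finally, \eqref{eq:lp} is a linear program with constraints $\ip{\av_i}{\xv}+y_i^+-y_i^-=v_i-b_i$ and $y_i^\pm\ge0$, in which the weights appear only in the objective. It can be solved with a number of operations polynomial in the bit size of its constraint matrix alone \cite{Tar86,VY96}.
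\end{proof}

\section{Recovery in the presence of dense noise}\label{sec:noise}

We now return to the setting of \cite{MR18}, in which $A$ is Gaussian and dense noise is present. We no longer assume that the neurons are responsive. Let $\psi(r)=\max\{-1,\min\{1,r/(2\delta)\}\}$ and
\[
\Psi(\xv)=\frac1d\sum_{i=1}^d\phi(b_i)\,\psi\big(\relu(\ip{\av_i}{\xv}+b_i)-v_i\big)\,\av_i .
\]
Without the factor $\phi(b_i)$, this is a clipped version of the separating direction used in \cite{DKPT23}. That factor makes $\E\Psi(\cv)=0$, whatever the errors are. For a parameter $\theta\in(0,1/3]$ we iterate
\begin{equation}\label{eq:iter}
\xv_0=0,\qquad \xv_{j+1}=\Pi\Big(\xv_j-\frac{\theta R_j}{3}\,\Psi(\xv_j)\Big),\qquad R_j=(1-\theta^2)^{j/2},
\end{equation}
where $\Pi$ is the projection onto the unit ball. The geometric step sizes follow \cite{Gof77}.

\begin{theorem}\label{thm:noise}
Let $0<\gamma\le1$, and suppose that $0<F<1$ everywhere. There is a constant $K=K(\gamma,F)$ with the following property. Let $d\ge K(k+\log d)$, let $A$ have i.i.d.\ standard Gaussian entries, and let $0<\delta\le1$. Let $\cv,\ev,\wv$ be arbitrary functions of $A$ with
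\[
\|\cv\|\le1,\qquad \|\ev\|_0\le(1-\gamma)d,\qquad\|\wv\|_\infty\le\delta .
\]
Then, for the choice of $\theta$ and of the stopping time given below, \eqref{eq:iter} stops after $O(d\log(d/\delta))$ steps. With probability at least $1-1/d$ its output $\hat\cv$ satisfies
\[
\|\hat\cv-\cv\|\le K\delta\sqrt{\frac{k+\log d}{d}} .
\]
\end{theorem}

If $\wv=0$, any $\delta>0$ may be used, so any desired accuracy is reached in time logarithmic in its inverse.

\begin{proof}
Define
\[
\Lambda=\frac9{\sqrt\gamma},\qquad V_0=\min_{|\beta|\le\Lambda+1}V(\beta)>0,\qquad
\kappa=\frac{\gamma^3V_0}{256},\qquad \epsilon=C\sqrt{\frac{k+\log d}d},\qquad r=\frac{2\delta\epsilon}\kappa .
\]
For large $K$ we have $\epsilon\le\kappa/2$. Take $\theta=\epsilon/3$, and stop at the first $j$ with $R_j<2r$. Since $\epsilon\ge d^{-1/2}$, this happens after $O(d\log(d/\delta))$ steps.

For large $K$, with probability at least $1-1/(2d)$ we have
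\begin{equation}\label{eq:goodA}
\|A\|\le3\sqrt d,\qquad |\{i:|\ip{\av_i}{\yv}|\le\gamma/8\}|\le\gamma d/4\quad\text{for all unit vectors }\yv .
\end{equation}
The first bound is standard. The second follows from Proposition~\ref{prop:vc}, because these slabs have Gaussian measure at most $\gamma/10$ and VC dimension $O(k)$. Fix such an $A$, and with it $\cv,\ev,\wv$. Expectations below are over $\bv$.\\

\noindent\textbf{Lower bound on the mean of $\Psi$.} Let $\|\xv\|\le1$ and $\hv=\xv-\cv\ne0$. Put $\eta_i=\ip{\av_i}{\hv}$ and $M_i=\max\{\ip{\av_i}{\xv},\ip{\av_i}{\cv}\}$. Since $\psi$ is odd,
\[
\ip{\Psi(\xv)}{\hv}=\frac1d\sum_{i=1}^d|\eta_i|\,\phi(b_i)\chi_i(b_i),\qquad
\chi_i(b)=\psi\Big(\min\{|\eta_i|,\relu(M_i+b)\}-\sign(\eta_i)(e_i+w_i)\Big).
\]
Every $\chi_i$ is nondecreasing, so by \eqref{eq:cov} every term has nonnegative mean. This includes the corrupted neurons. If $i$ is clean, then $\chi_i$ increases by $\min\{|\eta_i|,\delta\}/(2\delta)$ on the interval $[-M_i,-M_i+\delta]$.

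By \eqref{eq:goodA}, at most $2\gamma d/9$ indices have $|M_i|>\Lambda$, and at most $\gamma d/4$ have $|\eta_i|\le\gamma\|\hv\|/8$. At least $\gamma d/2$ clean indices remain. Applying \eqref{eq:cov} to them gives
\begin{equation}\label{eq:mean}
\ip{\E\Psi(\xv)}{\hv}\ge\frac\gamma2\cdot\frac{\gamma\|\hv\|}8\cdot\frac{V_0}2\min\Big\{1,\frac{\gamma\|\hv\|}{8\delta}\Big\}\ge\kappa\|\hv\|\min\Big\{1,\frac{\|\hv\|}\delta\Big\}.
\end{equation}

\noindent\textbf{Upper bound on the fluctuation of $\Psi$.} We have $\psi(z)=-1+\frac1{2\delta}\int_{-2\delta}^{2\delta}\one\{z>\beta\}\,d\beta$. As $\xv$ and $\beta$ vary, the sets
\[
\{(i,b):\relu(\ip{\av_i}{\xv}+b)-v_i>\beta\}
\]
are unions of two halfspaces in the variables $(\av_i,b,v_i)\in\R^{k+2}$, where $v_i$ is the function of $b$ given by \eqref{eq:model}. Together with the whole space, they form a class of VC dimension $O(k)$. For a fixed unit vector $\yv$, apply Proposition~\ref{prop:vc} with $X_i=(i,b_i)$ and $f_i=\phi(b_i)\ip{\av_i}{\yv}$, noting that $\|A\yv\|\le3\sqrt d$. Then take a union bound over a $1/2$-net of the unit sphere with at most $5^k$ points. With probability at least $1-1/(2d)$ we obtain
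\begin{equation}\label{eq:dev}
\sup_{\xv}\|\Psi(\xv)-\E\Psi(\xv)\|\le\epsilon .
\end{equation}

\noindent\textbf{Completing the proof.} By \eqref{eq:mean} and \eqref{eq:dev}, $\ip{\Psi(\xv)}{\xv-\cv}\ge\epsilon\|\xv-\cv\|$ whenever $\|\xv\|\le1$ and $\|\xv-\cv\|\ge r$. Also $\|\Psi(\xv)\|\le3$ by \eqref{eq:goodA}.

We show by induction that $D_j:=\|\xv_j-\cv\|\le R_j$ up to the stopping time. This holds for $j=0$. Suppose that $D_j\le R_j$ and $R_j\ge2r$. The projection does not increase the distance to $\cv$. If $D_j<r$, then $D_{j+1}\le(\frac12+\theta)R_j\le R_{j+1}$. Otherwise
\[
D_{j+1}^2\le D_j^2-2\theta^2R_jD_j+\theta^2R_j^2\le\max\{\theta^2,1-\theta^2\}R_j^2=R_{j+1}^2,
\]
because the middle expression is convex in $D_j\in[0,R_j]$. At the stopping time the error is less than $2r=4\delta\epsilon/\kappa$, as claimed.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BGM23} J.~Brakensiek, S.~Gopi and V.~Makam. Generic Reed--Solomon codes achieve list-decoding capacity. \emph{STOC}, 2023. arXiv:2206.05256.
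\bibitem{CT05} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 2005.
\bibitem{CH05} V.~Chernozhukov and C.~Hansen. An IV model of quantile treatment effects. \emph{Econometrica}, 2005.
\bibitem{DGKLP25} I.~Diakonikolas, C.~Gao, D.~Kane, J.~Lafferty and A.~Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665, 2025.
\bibitem{DGKPX26} I.~Diakonikolas, C.~Gao, D.~Kane, A.~Pensia and D.~Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.
\bibitem{DKPT23} I.~Diakonikolas, S.~Karmalkar, J.~Park and C.~Tzamos. Distribution-independent regression for generalized linear models with oblivious corruptions. arXiv:2309.11657, 2023.
\bibitem{DPT21} I.~Diakonikolas, J.~Park and C.~Tzamos. ReLU regression with Massart noise. arXiv:2109.04623, 2021.
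\bibitem{dNS21} T.~d'Orsi, G.~Novikov and D.~Steurer. Consistent regression when oblivious outliers overwhelm. \emph{ICML}, 2021.
\bibitem{DMT07} C.~Dwork, F.~McSherry and K.~Talwar. The price of privacy and the limits of LP decoding. \emph{STOC}, 2007.
\bibitem{For02} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 2002.
\bibitem{GL20} C.~Gao and J.~Lafferty. Model repair: robust recovery of over-parameterized statistical models. arXiv:2005.09912, 2020.
\bibitem{Gof77} J.-L.~Goffin. On convergence rates of subgradient optimization methods. \emph{Math. Programming}, 1977.
\bibitem{Gur03} V.~Guruswami. List decoding with side information. \emph{CCC}, 2003.
\bibitem{HM13} M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace recovery. \emph{COLT}, 2013.
\bibitem{KKK19} S.~Karmalkar, A.~Klivans and P.~Kothari. List-decodable linear regression. \emph{NeurIPS}, 2019.
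\bibitem{Lan04} M.~Langberg. Private codes or succinct random codes that are (almost) perfect. \emph{FOCS}, 2004.
\bibitem{Man83} C.~Manski. Closest empirical distribution estimation. \emph{Econometrica}, 1983.
\bibitem{MR18} A.~Mazumdar and A.~S.~Rawat. Representation learning and recovery in the ReLU model. arXiv:1803.04304, 2018.
\bibitem{PV16} Y.~Plan and R.~Vershynin. The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory}, 2016.
\bibitem{RY20} P.~Raghavendra and M.~Yau. List decodable learning via sum of squares. \emph{SODA}, 2020.
\bibitem{SBRJ19} A.~S.~Suggala, K.~Bhatia, P.~Ravikumar and P.~Jain. Adaptive hard thresholding for near-optimal consistent robust regression. \emph{COLT}, 2019.
\bibitem{Tar86} \'E.~Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Oper. Res.}, 1986.
\bibitem{VY96} S.~Vavasis and Y.~Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Math. Programming}, 1996.
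\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Results on List Decoding}\label{app:list}

Brakensiek, Gopi and Makam \cite{BGM23} prove that a linear code is higher order MDS if and only if its dual meets the generalized Singleton bound for list decoding. A generic code is higher order MDS by definition, and the dual of a generic code is generic. Over the reals this gives the following statement, which we use only in Theorem~\ref{thm:exact}(b).

\begin{theorem}[\cite{BGM23}]
For Lebesgue-almost every $A\in\R^{d\times k}$, for every $\yv\in\R^d$ and all distinct $\xv_1,\dots,\xv_m\in\R^k$ with $m\ge2$,
\[
\sum_{j=1}^m\|A\xv_j-\yv\|_0>(m-1)(d-k).
\]
\end{theorem}

If each $A\xv_j$ agrees with $\yv$ in at least $k+1$ coordinates, the left side is at most $m(d-k-1)$. This forces $m<d-k$.

\section{Proofs of Section~\ref{sec:model}}

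\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Fix $S$, and let $X,Y$ be two distinct quantities among $|S\cap\Tc_0|$, $|S\cap\Tc_1|$ and $\rho|S|$. Put $p_+=\exp(1/3)-1<0.4$ and $p_-=1-\exp(-2/3)>0.48$. By independence, $\E\exp((X-2Y)/3)$ is the $|S|$-th power of one of
\[
1+\rho(p_+-p_-),\qquad(1+\rho p_+)\exp(-2\rho/3),\qquad(1-\rho p_-)\exp(\rho/3).
\]
Each of these is at most $1$. By Markov's inequality,
\[
\pr\big(X+t>2(Y+t)\big)=\pr(X-2Y>t)\le\exp(-t/3).
\]
A union bound over the six ordered pairs and over $S\in\Fc$ finishes the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:exact}}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
For fixed $\xv$ and $\xv'$, the statistic \eqref{eq:T} is a sum of $d$ independent terms in $[-1,1]$. If $\xv=\cv$, the expression inside the $i$-th indicator is $e_i+\relu(\eta_i)$, which does not depend on $b_i$. Hence $\E T(\cv,\xv')=0$.

Now let $\xv\ne\cv$ and $\xv'=\cv$, and write $y_i=\ip{\av_i}{\cv}+b_i$. Considering the two signs of $\eta_i$ separately, the expression inside the indicator is
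\[
e_i+\relu(y_i)-\relu(y_i+\eta_i)+\relu(\eta_i)=e_i+\min\big\{|\eta_i|,\ \relu(-\sign(\eta_i)\,y_i)\big\}.
\]
This is nondecreasing in $b_i$ if $\eta_i<0$, and nonincreasing if $\eta_i>0$. So the $i$-th term of $T(\xv,\cv)$ has the form $\phi(b_i)\chi_i(b_i)$ with $\chi_i$ nondecreasing. By \eqref{eq:cov} its mean is nonnegative, whatever the value of $e_i$.

If $e_i=0$, then $\chi_i=\one\{y_i>0\}$ when $\eta_i<0$, and $\chi_i=-\one\{y_i<0\}$ when $\eta_i>0$. In both cases the mean is $V(-\ip{\av_i}{\cv})$, which is at least $\rho/2$ for a $\rho$-responsive neuron. Fewer than $k\le g'/2$ indices have $\eta_i=0$. Therefore $\E T(\xv,\cv)\ge\rho g'/4$.

By Hoeffding's inequality and a union bound, with the stated probability,
\[
T(\cv,\xv)<\rho g'/8<T(\xv,\cv)\qquad\text{for all }\xv\in\Xc^*\setminus\{\cv\}.
\]
Since $T(\cv,\cv)=0$, the vector $\cv$ is then the unique minimizer in \eqref{eq:select}.
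\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:periods}]
It suffices to treat a finite nonempty set $H$. For $i\in[d]$ and $y\in\R$, let $\nu_i(y)$ be the number of $\hv\in H$ with $\ip{\av_i}{\hv}=y$. By the Cauchy--Schwarz inequality,
\[
|\{(\hv,\hv'):\ip{\av_i}{\hv-\hv'}=e_i\}|=\sum_y\nu_i(y+e_i)\nu_i(y)\le\sum_y\nu_i(y)^2=|\{(\hv,\hv'):\ip{\av_i}{\hv-\hv'}=0\}|.
\]
Sum over $i$. The left side gives at least $m|H|^2$. On the right, a pair with $\hv=\hv'$ is counted $d$ times, and any other pair fewer than $k$ times. Thus $m|H|^2\le d|H|+k|H|^2$.
\end{proof}

\section{Proofs of Section~\ref{sec:lp}}

In both proofs, for $\zv$ with $\zv^TQ^{-1}\zv=1$ we write
\[
f_i=\ip{\uv_i}{\zv}^2=\frac{\ip{\av_i}{\zv}^2}{\av_i^TQ\av_i}.
\]
By the Cauchy--Schwarz inequality, $0\le f_i\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:forster}]
Let $q_i=\av_i^TQ\av_i/\|\av_i\|^2$. We use the usual potential for Forster's transform, with a negative weight added on every row:
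\[
\Phi(Q)=\sum_{i\in Z}\log q_i-\alpha\sum_{i=1}^d\log q_i-\lambda\log\det Q .
\]
Initially $\Phi(I)=0$. An update multiplies $q_i$ by $1+f_i$ and $\det Q$ by $2$. It is made only when $\sum_{i\in Z}f_i<\frac12\big(\alpha\sum_{i=1}^df_i+\lambda\big)$. Since $f\log2\le\log(1+f)\le f$ on $[0,1]$, the change in $\Phi$ is at most
\[
\sum_{i\in Z}f_i-\Big(\alpha\sum_{i=1}^df_i+\lambda\Big)\log2\le-\Big(\log2-\frac12\Big)\lambda\le-\frac\lambda6 .
\]

Next we bound $\Phi$ from below. At all times $Q\succeq I$, so $1\le q_i\le\|Q\|$. If $\yv$ is a top unit eigenvector of $Q$, then $Q\succeq\|Q\|\yv\yv^T$. By the definition of $\sigma$, all but at most $k-1$ rows therefore satisfy $q_i\ge\sigma^2\|Q\|$. These include at least $n/2$ rows of $Z$. As $\alpha d=\lambda k=n/4$,
\[
\Phi(Q)\ge\frac n2\log(\sigma^2\|Q\|)-\frac n4\log\|Q\|-\frac n4\log\|Q\|=-n\log(1/\sigma).
\]
So there are at most $6n\log(1/\sigma)/\lambda=24k\log(1/\sigma)$ updates.
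\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
The matrix $Q$ has order $k^2$ parameters. We avoid a union bound over all of them by writing $f_i$, up to constants, as an average of indicators with only $3k$ parameters. For $\zv,\yv,\yv'\in\R^k$ let
\[
S(\zv,\yv,\yv')=\{i\in G:\ |\ip{\av_i}{\yv}|<|\ip{\av_i}{\zv}|\ \text{ and }\ |\ip{\av_i}{\yv'}|<|\ip{\av_i}{\zv}|\}.
\]
This set is determined by the signs of the four vectors $A(\zv\pm\yv)$ and $A(\zv\pm\yv')$. By \eqref{eq:faces} there are at most $(6d/k)^{4k}$ such sets. By Lemma~\ref{lem:sample}, with probability at least $1-1/(3d)$ all of them satisfy
\begin{equation}\label{eq:sets}
|S\cap Z|\le2|S\cap G_1|+t .
\end{equation}
This event depends only on $(b_i)_{i\in G}$. Suppose that it holds.

Fix $Q$ and $\zv$ with $\zv^TQ^{-1}\zv=1$, and draw $\yv,\yv'$ independently from $N(0,Q)$. An index $i\in G$ then belongs to $S(\zv,\yv,\yv')$ with probability $\pr(|W|<\sqrt{f_i})^2$, where $W$ is standard Gaussian. By concavity, $0.68x\le\pr(|W|<x)\le0.8x$ for $0\le x\le1$. So this probability lies between $0.46f_i$ and $0.64f_i$. Averaging \eqref{eq:sets} over $\yv$ and $\yv'$ gives
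\[
0.46\sum_{i\in Z}f_i\le1.28\sum_{i\in G_1}f_i+t .
\]
Hence $\zv^T\Sigma_Z\zv\le3\zv^T\Sigma_{G_1}\zv+3t\,\zv^TQ^{-1}\zv$, and by homogeneity this holds for every $\zv$.
\end{proof}

\end{document}
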